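# SHARP VOLUME BOUNDS FOR CONFIDENCE REGIONS WITH EXPONENTIALLY SMALL ERROR IN LOG–CONCAVE LOCATION FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcones (2006) obtained confidence regions with exponentially small error by inverting the large deviation rate function of the maximum likelihood estimator, and showed that they are minimal among regions based on that estimator. We determine how much smaller other regions with the same error exponent can be, for location families in $\mathbb R^d$ whose log–density is smooth with a bounded, negative definite Hessian. A symmetric convex set centred at an arbitrary estimator can reduce the volume by a factor of at most $2^d$. For a nonrandom Borel set the factor is at most $\binom{2d}{d}$. For an arbitrary region, measured by its largest volume over all samples, it is at most $(d\kappa_d/\kappa_{d-1})^d$, where $\kappa_d$ is the volume of the unit ball. In every dimension, each constant is the exact supremum over densities and exponents. The underlying lower bounds, stated through the Chernoff information, hold for every log–concave density.

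*Key words and phrases:* Confidence regions, maximum likelihood estimators, large deviations, Chernoff information, Rogers–Shephard inequality, Busemann–Petty centroid inequality.

## 1. Introduction

We study how far the confidence regions of Arcones (2006) are from the smallest possible ones. Let $f=e^{-V}$ be a pdf on $\mathbb R^d$, let $P_\theta$ be the law with pdf $f(\cdot-\theta)$, and let $\{X_j\}$ be i.i.d. with law $P_\theta$ under $\mathbb P_\theta$. A sequence of confidence regions $R_n=R_n(X_1,\dots,X_n)$ *has exponent* $\alpha>0$ if

$$\limsup_{n\to\infty}n^{-1}\ln \mathbb P_\theta\{\theta\notin R_n\}\le-\alpha\quad\text{for each }\theta\in\mathbb R^d. \tag{1.1}$$

Call $f$ *regular* if $V$ is infinitely differentiable and its Hessian is bounded and everywhere positive definite. The maximum likelihood estimator (mle) $\hat\theta_n$ is then unique. By the results of Arcones (2006), $\hat\theta_n-\theta$ satisfies the large deviation principle (LDP) with rate function

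$$I(t)=-\inf_{\lambda\in\mathbb R^d}\ln E_0[\exp(\lambda'\nabla V(X-t))]. \tag{1.2}$$

In Section 4 of that paper he proposed the region

$$\hat\theta_n-U_\alpha,\qquad U_\alpha:=\{t:I(t)<\alpha\}. \tag{1.3}$$

It has exponent $\alpha$, and if $\hat\theta_n-G$ also has exponent $\alpha$, then the closure of $G$ contains $U_\alpha$. He suggested that (1.3) should be minimal among all regions when the mle is sufficient. In most location families it is not sufficient, so one may ask how much is lost.

We compare (1.3) with three increasing classes of regions. Here $T_n$ is an arbitrary estimator, not necessarily equivariant or consistent.

1. Regions $T_n-G_n$, where $G_n$ is a nonrandom convex Borel set with $G_n=-G_n$.
2. Regions $T_n-G_n$, where $G_n$ is any nonrandom Borel set.
3. All regions for which $\{(x,\theta):\theta\in R_n(x)\}$ is a Borel set.

For $i=1,2,3$, let

$$v_i(f,\alpha):=\inf\ \liminf_{n\to\infty}\ \sup_{x\in(\mathbb R^d)^n}\operatorname{vol}(R_n(x)),$$

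where the infimum is over the sequences in class $i$ with exponent $\alpha$. Put

$$\gamma_1=2^d,\qquad \gamma_2=\binom{2d}{d},\qquad \gamma_3=\Big(\frac{d\kappa_d}{\kappa_{d-1}}\Big)^d .$$

Our main result is that, for each $d\ge1$,

$$\sup_{f\text{ regular},\ \alpha>0}\ \frac{\operatorname{vol}(U_\alpha)}{v_i(f,\alpha)}=\gamma_i,\qquad i=1,2,3. \tag{1.4}$$

The three constants equal $2$ on the line. They are $4,6,\pi^2$ in the plane and $8,20,64$ in dimension three. Also, $\gamma_2^{1/d}<4$, while $\gamma_3^{1/d}\sim\sqrt{2\pi d}$. On the scale of lengths, a better estimator therefore gains less than a factor of $4$ in every dimension, but a shape that depends on the data can gain a factor of order $\sqrt d$. The supremum in (1.4) is over $f$ and $\alpha$ jointly. We do not determine it for a prescribed $\alpha$.

The closest earlier work is Arcones (2007). For a multivariate location family and a fixed sample size, he found the region of given volume with the best minimal coverage, and its counterpart based on the mle. In dimension one he also computed the Bahadur slopes of the associated estimators. Also in dimension one, Sievers (1978) bounded the inaccuracy rate of equivariant estimators by a Chernoff information; see Kester and Kallenberg (1986) for the attainment of this bound. Compton and Valiant (2025) and Wang and Gao (2026) studied when two–point bounds are attained in finite univariate samples, up to logarithmic or constant factors. Minimality of exponentially accurate confidence sets in other settings is treated by Ganguly and Sutter (2023) and Chan et al. (2024). We know of no earlier multivariate comparison of the form (1.4).

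The two–point method gives the upper bound in (1.4) for $i=1$. Combined with the inequality of Rogers and Shephard (1957), it also handles nonsymmetric convex sets $G_n$. It gives no volume bound for general Borel sets, since a null set can contain a translate of every pair of nearby points. We instead use the displacement convexity of entropy (McCann, 1997) to form Minkowski averages of sets of parameters that a region must cover simultaneously. A self–improving version of the argument of Rogers and Shephard then gives $\gamma_2$, and the Busemann–Petty centroid inequality gives $\gamma_3$.

Section 2 contains the lower bounds and a formula for $v_3$. Section 3 applies them to the mle. Section 4 constructs families that approach the three constants. All proofs are given in Section 5.

We write $K(Q,P)$ for the Kullback–Leibler information, $B(\theta,r)$ for the open Euclidean ball, and $h_A(u)=\sup_{x\in A}u'x$ for the support function of $A$. Sums and differences of sets are taken elementwise, and $[a,b]$ is the segment joining $a$ and $b$. We set $\kappa_0=1$.

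## 2. Lower bounds for log–concave families

No smoothness is assumed in this section, and $f$ may vanish. The information of Chernoff (1952) between $P_0$ and $P_t$, and its sublevel sets, are

$$c(t):=-\inf_{0<s<1}\ln\int f(x)^{1-s}f(x-t)^s\,dx,\qquad H_\alpha:=\{t:c(t)<\alpha\}.$$

**Theorem 2.1.** *Let $f$ be a log–concave pdf on $\mathbb R^d$ and let $\alpha>0$. Then $H_\alpha$ is a bounded symmetric convex set with nonempty interior, and*

$$v_i(f,\alpha)\ge\gamma_i^{-1}\operatorname{vol}(H_\alpha),\qquad i=1,2,3.$$

*Example 1.* Let $f$ be uniform on a bounded open set $\Omega$. Then

$$c(t)=\ln\frac{\operatorname{vol}(\Omega)}{\operatorname{vol}(\Omega\cap(\Omega+t))},$$

so $H_\alpha$ increases to $\Omega-\Omega$ as $\alpha\to\infty$. The region $X_1-\Omega$ covers $\theta$ almost surely, so $v_3\le v_2\le\operatorname{vol}(\Omega)$. For convex $\Omega$, the case $i=2$ therefore contains the Rogers–Shephard inequality $\operatorname{vol}(\Omega-\Omega)\le\gamma_2\operatorname{vol}(\Omega)$.

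If $\Omega$ is a union of $N$ small equal balls whose centres have distinct differences, then $\operatorname{vol}(\Omega-\Omega)\ge(N-1)\operatorname{vol}(\Omega)$. So, without log–concavity, the cases $i=2,3$ of Theorem 2.1 fail for every choice of constants.

We next identify $v_3$. Let $\rho$ be the Lévy–Prokhorov metric and let $\mu_n$ be the empirical measure. For probability measures $Q$ and $\nu$, and $\eta>0$, define

$$D(Q):=\{\theta:K(Q,P_\theta)\le\alpha\},\qquad \mathcal K_\theta:=\{Q:K(Q,P_\theta)\le\alpha\},$$

$$S(f,\eta,\nu):=\{\theta:\rho(\nu,\mathcal K_\theta)\le\eta\}.$$

The region $S(f,\eta,\mu_n)$ inverts the test of Hoeffding (1965), in the smoothed form due to Zeitouni and Gutman (1991). It is translation equivariant. Its graph is closed, because $\rho(\mu_n,\mathcal K_\theta)$ is a continuous function of $(X_1-\theta,\dots,X_n-\theta)$. Sanov's theorem, applied to the closed set $\{\nu:\rho(\nu,\mathcal K_\theta)\ge\eta\}$, shows that it has exponent $\alpha$.

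**Theorem 2.2.** *Let $f$ be a log–concave pdf on $\mathbb R^d$ and let $\alpha>0$. Then*

$$v_3(f,\alpha)=\sup_Q\operatorname{vol}(D(Q))=\lim_{\eta\to0+}\sup_\nu\operatorname{vol}(S(f,\eta,\nu)),$$

*where the suprema are over all probability measures. Moreover, $v_3(f,\alpha)\le2^{-d}\operatorname{vol}(H_\alpha)$.*

## 3. Confidence regions based on the mle

The following lemma records, for regular densities, the facts that we take from Theorem 3.1 and Section 4 of Arcones (2006). A short direct proof is included for completeness.

**Lemma 3.1.** *If $f$ is regular, then $I$ is finite and continuous, and $\hat\theta_n-\theta$ satisfies the LDP with speed $n$ and rate function $I$. In particular, the region (1.3) has exponent $\alpha$.*

**Theorem 3.1.** *Let $d\ge1$ and $i\in\{1,2,3\}$. For each regular $f$ and each $\alpha>0$, we have $U_\alpha\subset H_\alpha$ and*

$$\operatorname{vol}(U_\alpha)\le\gamma_i\,v_i(f,\alpha).$$

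*For each $\gamma<\gamma_i$, there are a regular $f$ and an $\alpha>0$ with $\operatorname{vol}(U_\alpha)>\gamma\,v_i(f,\alpha)$.*

In particular, the constants in Theorem 2.1 are best possible. We also obtain the order of the loss caused by fixing the shape of a region, whatever estimator is used to position it.

**Corollary 3.1.** *Let $\Delta_d$ be the supremum of $v_2(f,\alpha)/v_3(f,\alpha)$ over regular $f$ on $\mathbb R^d$ and $\alpha>0$. Then $\gamma_3/\gamma_2\le\Delta_d\le\gamma_3$. Hence $\Delta_d^{1/d}$ is of exact order $\sqrt d$.*

*Example 2.* For the standard normal pdf, $I(t)=K(P_0,P_t)=|t|^2/2$ and $c(t)=|t|^2/8$. Taking $Q=P_0$ in Theorem 2.2 gives

$$v_1=v_2=v_3=\operatorname{vol}(U_\alpha)=2^{-d}\operatorname{vol}(H_\alpha).$$

Here the mle loses nothing, and the last inequality in Theorem 2.2 is an equality.

## 4. Nearly extremal families

The constant $\gamma_1$ is approached by a single hyperbolic distribution as $\alpha\to\infty$. The competing estimator is the sample mean $\bar X_n$.

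**Theorem 4.1.** *Let $f(x)$ be proportional to $\exp(-(1+|x|^2)^{1/2})$, which is a regular pdf, and let $0<\delta<1$. For all large $\alpha$, the set $U_\alpha$ contains $B(0,2(1-\delta)\alpha)$, and the regions $B(\bar X_n,(1+\delta)\alpha)$ have exponent $\alpha$.*

For the other two constants we smooth a uniform distribution and take $\alpha$ small. Let $\Omega$ be a compact convex set with nonempty interior and centroid $0$. Let $\Omega|t^\perp$ be its projection on the hyperplane orthogonal to $t$, and define

$$b(t):=\frac{|t|\operatorname{vol}_{d-1}(\Omega|t^\perp)}{\operatorname{vol}(\Omega)},\qquad L:=\{t:b(t)\le1\}.$$

The function $b$ is a norm, and $L$ is a multiple of the polar projection body of $\Omega$ (see Gardner, 2006).

Fix a smooth convex function $\chi$ with bounded second derivative, which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For $k\ge1$, let

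$$W(x):=\int_{|u|=1}\chi(u'x-h_\Omega(u))\,du,\qquad f_k(x):=z_k^{-1}\exp\Big(-kW(x)-\frac{|x|^2}{2k}\Big),$$

where $z_k$ is the normalizing constant. The function $W$ is smooth and convex, has a bounded Hessian, and vanishes exactly on $\Omega$. So each $f_k$ is regular.

**Theorem 4.2.** *Given $\Omega$ and $0<\delta<1$, there is $\alpha_0>0$ such that, for each $0<\alpha<\alpha_0$ and all $k$ large enough (depending on $\alpha$), the location family of $f_k$ has the following properties:*

*(i) $U_\alpha\supset(1-\delta)\alpha L$.*

*(ii) $v_3(f_k,\alpha)\le(\alpha/d)^d\operatorname{vol}(\Omega)$.*

*(iii) If $\Omega$ is a simplex, there are translation equivariant estimators $T_n$ such that $T_n-(\alpha/d)\Omega$ has exponent $\alpha$.*

*Moreover, $d^d\operatorname{vol}(L)/\operatorname{vol}(\Omega)$ equals $\gamma_3$ if $\Omega$ is a ball and $\gamma_2$ if $\Omega$ is a simplex.*

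Informally, the term $kW$ restricts the mle to those $\theta$ for which $\Omega+\theta$ contains the sample, and the quadratic term selects the one nearest to $\bar X_n$. Making a shift $t$ compatible with the sample has an exponential cost of order $|t|$. Moving $\bar X_n$ to $t$ costs only order $|t|^2$. So the mle reaches the farthest compatible point at almost no extra cost.

For a general $\Omega$, Theorems 3.1 and 4.2 give $d^d\operatorname{vol}(L)\le\gamma_3\operatorname{vol}(\Omega)$. This is Petty's projection inequality (see Chapter 9 of Gardner, 2006), which is thus a limiting case of Theorem 3.1. The value for the simplex is the equality case of the reverse inequality of Zhang (1991).

## 5. Proofs

We use the following standard facts (see Section 1.4 of Dupuis and Ellis, 1997). The function $K$ is jointly convex and jointly lower semicontinuous for weak convergence. For a $Q$–integrable function $\phi$ and an event $A$,

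$$\int\phi\,dQ\le K(Q,P)+\ln\int e^\phi dP,\qquad Q(A)\ln\frac1{P(A)}\le K(Q,P)+\ln2. \tag{5.1}$$

By the second inequality, if $P$ ranges over a tight family, then the measures $Q$ with $K(Q,P)\le\alpha$ form a tight family. In particular, there is $r$ such that $Q(B(\theta,r))>1/2$ for all $\theta$ and all $Q\in\mathcal K_\theta$. Hence every $D(Q)$ has diameter at most $2r$.

A log–concave pdf satisfies $V(x)\ge a_1|x|-a_2$ for some $a_1,a_2>0$. For such a pdf, $\theta\mapsto K(Q,P_\theta)$ is convex, because $V$ is. So $D(Q)$ is compact and convex. Steiner's formula and the bound on the diameter give

$$\operatorname{vol}(D(Q)+B(0,\epsilon))\le\operatorname{vol}(D(Q))+O(\epsilon)\quad\text{as }\epsilon\to0,\text{ uniformly in }Q. \tag{5.2}$$

Let $\mathcal Q$ be the set of compactly supported laws having a pdf $q$ with $\int q|\ln q|<\infty$. Put $D^-(Q):=\{\theta:K(Q,P_\theta)<\alpha\}$, which is also convex. Let $\mathcal D$ be the family of nonempty compact convex sets that are contained in $D^-(Q)$ for some $Q\in\mathcal Q$. Translating $Q$ shows that $\mathcal D$ is translation invariant.

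In Lemmas 5.1–5.4, $f$ is log–concave. The first lemma is the usual change of measure argument (see Bahadur, 1971).

**Lemma 5.1.** *Suppose that $\{R_n\}$ has exponent $\alpha$ and $Q\in\mathcal Q$. Then $Q^n\{\theta\notin R_n\}\to0$ for each $\theta\in D^-(Q)$. Consequently,*

$$\inf_x\operatorname{vol}(D^-(Q)\setminus R_n(x))\to0.$$

PROOF. Take $K(Q,P_\theta)<\beta<\alpha$. Then

$$Q^n\{\theta\notin R_n\}\le e^{n\beta}\,\mathbb P_\theta\{\theta\notin R_n\}+Q^n\Big\{\sum_{j=1}^n\ln\frac{q(X_j)}{f(X_j-\theta)}>n\beta\Big\}.$$

The two terms tend to zero by (1.1) and the law of large numbers. Since $D^-(Q)$ is bounded, Fubini's theorem and dominated convergence show that the $Q^n$–expectation of $\operatorname{vol}(D^-(Q)\setminus R_n)$ tends to zero. □

**Lemma 5.2.** *Given $Q_0,Q_1\in\mathcal Q$ and $0<s<1$, there is $Q\in\mathcal Q$ such that, simultaneously for all $\theta_0,\theta_1\in\mathbb R^d$,*

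$$K(Q,P_{(1-s)\theta_0+s\theta_1})\le(1-s)K(Q_0,P_{\theta_0})+sK(Q_1,P_{\theta_1}).$$

*In particular, $(1-s)D_0+sD_1\in\mathcal D$ whenever $D_0,D_1\in\mathcal D$.*

PROOF. Let $(Y_0,Y_1)$ be the coupling of $Q_0$ and $Q_1$ that minimizes $E|Y_0-Y_1|^2$, and let $Q$ be the law of $Y=(1-s)Y_0+sY_1$. The theorem of McCann (1997) (see also Theorem 5.15 of Villani, 2003) states that $Q$ has a pdf $q$ with

$$\int q\ln q\le(1-s)\int q_0\ln q_0+s\int q_1\ln q_1.$$

As $Q$ has compact support, $Q\in\mathcal Q$. By convexity,

$$V(Y-(1-s)\theta_0-s\theta_1)\le(1-s)V(Y_0-\theta_0)+sV(Y_1-\theta_1).$$

Take expectations, add the two inequalities, and use $K(Q,P_\theta)=\int q\ln q+E[V(Y-\theta)]$. □

The first assertion of the next lemma is a form of the classical variational formula for the Chernoff information.

**Lemma 5.3.** *We have $t\in H_\alpha$ if and only if $[0,t]\in\mathcal D$. The set $H_\alpha$ is bounded, symmetric and convex, and contains a neighbourhood of $0$.*

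PROOF. Write $g=f(\cdot-t)$. If $0,t\in D^-(Q)$, Jensen's inequality gives, for $0<s<1$,

$$-\ln\int f^{1-s}g^s\le(1-s)K(Q,P_0)+sK(Q,P_t).$$

Hence $c(t)\le\max\{K(Q,P_0),K(Q,P_t)\}<\alpha$.

Conversely, suppose that $c(t)<\alpha$. Let

$$A_m=\{x:|x|\le m,\ f(x)\ge1/m,\ g(x)\ge1/m\},\qquad M_m(s)=\int_{A_m}f^{1-s}g^s.$$

On $[0,1]$, the functions $M_m$ increase to the continuous function $s\mapsto\int_{\{fg>0\}}f^{1-s}g^s$. By Dini's theorem, $\min_{[0,1]}M_m>e^{-\alpha}$ for some $m$. Let $s$ attain this minimum and put $\ell=(\ln M_m)'(s)$. Then $s\ell\le0\le(1-s)\ell$. The law $Q$ with pdf $\mathbf 1_{A_m}f^{1-s}g^s/M_m(s)$ belongs to $\mathcal Q$, and

$$K(Q,P_0)=s\ell-\ln M_m(s)<\alpha,\qquad K(Q,P_t)=-(1-s)\ell-\ln M_m(s)<\alpha.$$

So $[0,t]\subset D^-(Q)$.

Boundedness of $H_\alpha$ now follows from the bound on the diameters, symmetry from translation invariance, and convexity from Lemma 5.2. Finally, $e^{-c(t)}\ge\int\min(f,g)\to1$ as $t\to0$. □

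Let $\|\cdot\|$ be the norm whose unit ball is the closure of $H_\alpha$. For this norm, as for any other,

$$\int(1-\|t\|)_+^d\,dt=\operatorname{vol}\{\|t\|\le1\}\cdot d\int_0^1(1-y)^dy^{d-1}dy=\gamma_2^{-1}\operatorname{vol}\{\|t\|\le1\}. \tag{5.3}$$

Call a sequence of Borel sets $\{G_n\}$ a *cover* if

$$\inf_{a\in\mathbb R^d}\operatorname{vol}((D+a)\setminus G_n)\to0\quad\text{for each }D\in\mathcal D.$$

**Lemma 5.4.** *(i) Every cover satisfies $\liminf_n\operatorname{vol}(G_n)\ge\gamma_2^{-1}\operatorname{vol}(H_\alpha)$.*

*(ii) $\sup_{D\in\mathcal D}\operatorname{vol}(D)\ge\gamma_3^{-1}\operatorname{vol}(H_\alpha)$.*

PROOF. (i) Rogers and Shephard integrate the volume of $G\cap(G-t)$ over $t$, using that for convex $G$ this intersection contains a homothetic copy of $G$. We show instead that a dilate of the intersection is again a cover.

Let $m$ be the infimum of $\liminf_n\operatorname{vol}(G_n)$ over all covers. By Lemmas 5.2 and 5.3, $\mathcal D$ contains an average of $d$ linearly independent segments. This set has positive volume, so $m>0$. A large ball gives a constant cover, so $m<\infty$.

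Let $\{G_n\}$ be a cover and let $\|t\|<s<1$. Then $t/s\in H_\alpha$. So, for each $D\in\mathcal D$,

$$D':=(1-s)D+s[0,t/s]\in\mathcal D.$$

The set $D'$ contains both $(1-s)D$ and $(1-s)D+t$. Therefore, for each $a$,

$$\operatorname{vol}\Big(((1-s)D+a)\setminus\big(G_n\cap(G_n-t)\big)\Big)\le2\operatorname{vol}((D'+a)\setminus G_n).$$

It follows that $\{(1-s)^{-1}(G_n\cap(G_n-t))\}$ is a cover. Using the definition of $m$ and letting $s$ decrease to $\|t\|$, we get

$$\liminf_n\operatorname{vol}(G_n\cap(G_n-t))\ge(1-\|t\|)^d\,m.$$

By Tonelli's theorem, Fatou's lemma and (5.3),

$$\liminf_n\operatorname{vol}(G_n)^2=\liminf_n\int\operatorname{vol}(G_n\cap(G_n-t))\,dt\ge m\,\gamma_2^{-1}\operatorname{vol}(H_\alpha).$$

The infimum of the left side over all covers is $m^2$. Dividing by $m$ proves (i).

(ii) Let $\xi$ be uniform on $H_\alpha$. The centroid body of $H_\alpha$ is the convex body $\Gamma$ with $h_\Gamma(u)=E|u'\xi|$. The Busemann–Petty centroid inequality (Petty, 1961; see Chapter 9 of Gardner, 2006) states that

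$$\operatorname{vol}(\Gamma)\ge\Big(\frac{2\kappa_{d-1}}{(d+1)\kappa_d}\Big)^d\operatorname{vol}(H_\alpha).$$

The vector $\tau=\xi/\|\xi\|$ is independent of $\|\xi\|$, and $E\|\xi\|=d/(d+1)$. Hence $E|u'\tau|=(d+1)d^{-1}h_\Gamma(u)$.

Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$ and let $0<s<1$. By Lemmas 5.2 and 5.3 and translation invariance,

$$Z_N:=N^{-1}\sum_{j=1}^N[-s\tau_j/2,\ s\tau_j/2]\in\mathcal D.$$

The support functions $h_{Z_N}(u)=s(2N)^{-1}\sum_j|u'\tau_j|$ are uniformly Lipschitz. So, by the law of large numbers, $Z_N$ converges a.s. in the Hausdorff metric to $s(d+1)(2d)^{-1}\Gamma$. By continuity of the volume on compact convex sets,

$$\sup_{D\in\mathcal D}\operatorname{vol}(D)\ge\Big(\frac{s(d+1)}{2d}\Big)^d\operatorname{vol}(\Gamma)\ge s^d\gamma_3^{-1}\operatorname{vol}(H_\alpha).$$

Let $s\to1$. □

PROOF OF THEOREM 2.1. The properties of $H_\alpha$ are in Lemma 5.3. Let $\{R_n\}$ be in class $i$ and have exponent $\alpha$.

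Suppose that $i=1$ and $t\in H_\alpha$. By Lemmas 5.1 and 5.3, for all large $n$ there is a sample for which $T_n-G_n$ contains both $0$ and $t$. Hence $t\in G_n-G_n=2G_n$. Fatou's lemma gives $\operatorname{vol}(H_\alpha)\le2^d\liminf_n\operatorname{vol}(G_n)$.

If $i=2$, Lemma 5.1 shows that $\{-G_n\}$ is a cover, and Lemma 5.4 (i) applies.

If $i=3$, Lemma 5.1 gives

$$v_3(f,\alpha)\ge w:=\sup_{Q\in\mathcal Q}\operatorname{vol}(D^-(Q)), \tag{5.4}$$

and Lemma 5.4 (ii) applies. □

The next lemma is used for both Theorem 2.2 and Theorem 4.2.

**Lemma 5.5.** *Let $f_k$ be pdf's converging in $L_1$ to a pdf $f$, let $\eta_k\to0$ with $\eta_k>0$, and let $\epsilon>0$. For all large $k$, the following holds: for each $\nu$ there is $Q$ such that*

$$S(f_k,\eta_k,\nu)\subset D(Q)+B(0,\epsilon),$$

*where $D(Q)$ is defined from $f$.*

PROOF. Write $P_{k,\theta}$ for the law with pdf $f_k(\cdot-\theta)$. Suppose that the claim fails, along a subsequence, for measures $\nu_k$. The sets $S_k=S(f_k,\eta_k,\nu_k)$ are then nonempty. After translating $\nu_k$, we may assume that $0\in S_k$.

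There are $Q_k$ with $K(Q_k,P_{k,0})\le\alpha$ and $\rho(\nu_k,Q_k)\to0$. The sequence $\{Q_k\}$ is tight. So, along a further subsequence, $\nu_k$ converges weakly to some $Q$.

Choose $\theta_k\in S_k$ outside $D(Q)+B(0,\epsilon)$. There are $Q_k'$ converging weakly to $Q$ with $K(Q_k',P_{k,\theta_k})\le\alpha$. Both $\{Q_k'\}$ and the sequence of their translates by $-\theta_k$ are tight, so $\{\theta_k\}$ is bounded. By lower semicontinuity, every limit point of $\{\theta_k\}$ lies in $D(Q)$. This contradicts the choice of $\theta_k$. □

PROOF OF THEOREM 2.2. We first show that $\operatorname{vol}(D(Q))\le w$ for every $Q$, where $w$ is as in (5.4). We may assume that $D(Q)$ is nonempty, so that $Q$ has a pdf $q$. For large $m$, let $Q_m\in\mathcal Q$ be $Q$ conditioned on $\{x:|x|\le m,\ q(x)\le m\}$. By dominated convergence, $K(Q_m,P_\theta)\to K(Q,P_\theta)$ for each $\theta\in D(Q)$.

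Fix $0<s<1$. Since $0\in H_\alpha$, there is $Q_*\in\mathcal Q$ with $K(Q_*,P_0)<\alpha$. Lemma 5.2 gives $\tilde Q_m\in\mathcal Q$ such that, for all $\theta$,

$$K(\tilde Q_m,P_{s\theta})\le(1-s)K(Q_*,P_0)+sK(Q_m,P_\theta).$$

So each point of $sD(Q)$ lies in $D^-(\tilde Q_m)$ for all large $m$. Fatou's lemma gives $s^d\operatorname{vol}(D(Q))\le w$. Letting $s\to1$, we obtain $\sup_Q\operatorname{vol}(D(Q))=w$.

Since $S(f,\eta,\mu_n)$ has exponent $\alpha$, (5.4) yields

$$w\le v_3(f,\alpha)\le\sup_\nu\operatorname{vol}(S(f,\eta,\nu))\quad\text{for each }\eta>0.$$

By (5.2) and Lemma 5.5 with $f_k=f$, the upper limit of the right side as $\eta\to0$ is at most $w$. This proves the two equalities.

Finally, Lemma 5.3 gives $D^-(Q)-D^-(Q)\subset H_\alpha$ for $Q\in\mathcal Q$. The Brunn–Minkowski inequality then gives $2^dw\le\operatorname{vol}(H_\alpha)$. □

PROOF OF LEMMA 3.1. By equivariance, take $\theta=0$. Let $M$ bound the norm of the Hessian of $V$. Then

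$$|\nabla V(x)|^2\le2M(V(x)-\inf V),\qquad|\nabla V(x-t)|\le|\nabla V(x)|+M|t|.$$

Since $E_0[e^{V(X)/2}]<\infty$, the function $\Lambda(t,\lambda)=\ln E_0[\exp(\lambda'\nabla V(X-t))]$ is finite and continuous. It is convex in $\lambda$. The range of $\nabla V$ contains a neighbourhood of $0$, so $\Lambda(t,\lambda)\to\infty$ as $|\lambda|\to\infty$. Hence $\Lambda(t,\cdot)$ has a minimizer $\lambda_t$. By convexity and continuity, the minimizers are locally bounded in $t$. So $I$ is finite and continuous.

Define $dQ=\exp(\lambda_t'\nabla V(x-t)+I(t))\,dP_0$. Then $E_Q[\nabla V(X-t)]=0$ and $K(Q,P_0)=I(t)$. Thus $t$ is the unique minimizer of the strictly convex function $y\mapsto E_Q[V(X-y)-V(X)]$. By the law of large numbers and convexity, $\hat\theta_n\to t$ a.s. under $Q$. A change of measure gives the LDP lower bound.

If $|\hat\theta_n-t|\le\epsilon$, then $|n^{-1}\sum_j\nabla V(X_j-t)|\le M\epsilon$. By Markov's inequality, this has probability at most $\exp(-nI(t)+nM\epsilon|\lambda_t|)$. The upper bound for compact sets follows. Since $\hat\theta_n$ minimizes $y\mapsto\sum_jV(X_j-y)$,

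$$a_1|\hat\theta_n|\le n^{-1}\sum_j\big(V(X_j)+V(X_j-\hat\theta_n)+2a_2\big)\le2n^{-1}\sum_j(V(X_j)+a_2).$$

Together with $E_0[e^{V(X)/2}]<\infty$, this gives exponential tightness, and hence the upper bound for closed sets. The last assertion follows because $\{I\ge\alpha\}$ is closed. □

PROOF OF THEOREM 3.1. By convexity, $t'\nabla V(x-t)\le V(x)-V(x-t)$. Taking $\lambda=st$ in (1.2), we get

$$e^{-I(t)}\le\int f(x)^{1-s}f(x-t)^s\,dx,\qquad0<s<1.$$

So $c\le I$ and $U_\alpha\subset H_\alpha$. The inequalities now follow from Theorem 2.1.

Sharpness follows from Theorem 4.1 for $i=1$, from Theorem 4.2 with a simplex for $i=2$, and from Theorem 4.2 with a ball for $i=3$, in each case with $\delta$ small. These two theorems are proved below without using the present one. □

PROOF OF COROLLARY 3.1. By Lemma 3.1 and Theorem 3.1,

$$\gamma_2^{-1}\operatorname{vol}(U_\alpha)\le v_2(f,\alpha)\le\operatorname{vol}(U_\alpha).$$

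Divide by $v_3(f,\alpha)$, take suprema, and use (1.4) with $i=3$. □

In the remaining proofs we use the following consequence of (5.1):

$$E_Q[\nabla V(X-t)]=0\quad\text{implies}\quad I(t)\le K(Q,P_0). \tag{5.5}$$

PROOF OF THEOREM 4.1. Fix $(1+\delta)^{-1}<s<1$. Then $E_0[e^{s|X|}]<\infty$, and

$$n^{-1}\ln\mathbb P_0\{|\bar X_n|\ge(1+\delta)\alpha\}\le-s(1+\delta)\alpha+\ln E_0[e^{s|X|}].$$

The right side is at most $-\alpha$ for large $\alpha$.

By rotational symmetry, $E_0[\nabla V(X+yu)]=\psi(y)u$ for each unit vector $u$. Here $\psi$ is continuous, odd and increasing, and $\psi(y)\to1$ as $y\to\infty$. Fix $1/2<p<1$ with $1/p>2(1-\delta)$, and take $y_0>0$ with $p\psi(y_0)\ge1-p$.

Given $t=|t|u$, choose $y\in[0,y_0]$ such that $p\psi(y)=(1-p)\psi(|t|)$. Then $Q=(1-p)P_0+pP_{t+yu}$ satisfies the hypothesis of (5.5). Since $K$ is convex and $V$ is $1$–Lipschitz,

$$I(t)\le pK(P_{t+yu},P_0)\le p(|t|+y_0).$$

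So $U_\alpha\supset B(0,\alpha/p-y_0)\supset B(0,2(1-\delta)\alpha)$ for large $\alpha$. □

PROOF OF THEOREM 4.2. Let $f$ be the uniform pdf on $\Omega$. The function $e^{-W}$ is integrable, since $W$ is nonnegative and convex with a compact zero set. By dominated convergence, $z_k\to\operatorname{vol}(\Omega)$ and $f_k\to f$ in $L_1$. Also,

$$\epsilon_k:=\sup_{x\in\Omega}|\ln(f_k(x)/f(x))|\to0.$$

Let $V_k$, $I_k$ and $P_{k,0}$ correspond to $f_k$. The $O$–terms in part (i) depend only on $\Omega$.

(i) Let $A_t=\Omega\cap(\Omega+t)$. In passing from $\Omega$ to $A_t$, a chord of length $\ell$ parallel to $t$ loses length $\min(\ell,|t|)$. Hence

$$\operatorname{vol}(\Omega\setminus A_t)\le b(t)\operatorname{vol}(\Omega),\qquad\lim_{s\to0+}s^{-1}\operatorname{vol}(\Omega\setminus A_{st})=b(t)\operatorname{vol}(\Omega). \tag{5.6}$$

Let $m_t$ and $\Sigma_t$ be the mean and covariance matrix of the uniform law on $A_t$. Since $\Omega$ has centroid $0$, (5.6) shows that $m_t=O(|t|)$. It also shows that $\Sigma_t$ tends to a positive definite matrix as $t\to0$. So, for small $t$,

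$$q_t(x)=\frac{1+(t-m_t)'\Sigma_t^{-1}(x-m_t)}{\operatorname{vol}(A_t)}\,\mathbf 1_{A_t}(x)$$

is the pdf of a law $Q_t$ with mean $t$.

For $x\in A_t$, the point $x-t$ lies in $\Omega$, where $\nabla W=0$. Thus $\nabla V_k(x-t)=(x-t)/k$ on $A_t$, and $Q_t$ satisfies the hypothesis of (5.5) for every $k$. Using $\ln y\le y-1$ and (5.6), we get

$$\begin{aligned}I_k(t)\le K(Q_t,P_{k,0})&\le\ln\frac{\operatorname{vol}(\Omega)}{\operatorname{vol}(A_t)}+(t-m_t)'\Sigma_t^{-1}(t-m_t)+\epsilon_k\\&\le b(t)+O(|t|^2)+\epsilon_k.\end{aligned}$$

On $(1-\delta)\alpha L$ this is at most $(1-\delta)\alpha+O(\alpha^2)+\epsilon_k$. It is less than $\alpha$ if $\alpha$ is small and then $k$ is large.

(ii) Let $D(Q)$ and $P_\theta$ be defined from the uniform pdf $f$, and suppose that $D(Q)$ is nonempty. The measure $Q$ is concentrated on

$$A:=\bigcap_{\theta\in D(Q)}(\Omega+\theta).$$

For $\theta\in D(Q)$ we have $\alpha\ge K(Q,P_\theta)\ge-\ln P_\theta(A)$. So

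$$\operatorname{vol}(A)\ge e^{-\alpha}\operatorname{vol}(\Omega). \tag{5.7}$$

Since $A-D(Q)\subset\Omega$, the Brunn–Minkowski inequality gives

$$\operatorname{vol}(D(Q))\le(1-e^{-\alpha/d})^d\operatorname{vol}(\Omega).$$

Now $1-e^{-\alpha/d}<\alpha/d$. By (5.2) and Lemma 5.5, for large $k$ the region $S_n:=S(f_k,1/k,\mu_n)$ has volume at most $(\alpha/d)^d\operatorname{vol}(\Omega)$ for every $n$ and every sample. It has exponent $\alpha$ for the family of $f_k$, which proves (ii).

(iii) Write the barycentric coordinates of $x$ as $l_j(x)+1/(d+1)$, $0\le j\le d$. The $l_j$ are linear forms with sum zero. A set $\{x:l_j(x)\ge-y_j\text{ for all }j\}$ is a translate of $(\sum_jy_j)\Omega$ if $\sum_jy_j\ge0$, and is empty otherwise.

For a nonempty compact set $D$, define a number $\sigma(D)\ge0$ and a point $T(D)$ by

$$\sigma(D)=\sum_{j=0}^d\max_Dl_j,\qquad l_j(T(D))=\max_Dl_j-\frac{\sigma(D)}{d+1}.$$

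Then

$$D\subset T(D)-\sigma(D)\Omega,\qquad\operatorname{vol}\Big(\bigcap_{\theta\in D}(\Omega+\theta)\Big)=(1-\sigma(D))_+^d\operatorname{vol}(\Omega). \tag{5.8}$$

By (5.7) and (5.8), $\sigma(D(Q))\le1-e^{-\alpha/d}$ whenever $D(Q)$ is nonempty. Enlarging a set by $\epsilon$ increases $\sigma$ by at most a constant times $\epsilon$. So, by Lemma 5.5, for large $k$ every nonempty $S_n$ is compact and satisfies $\sigma(S_n)\le\alpha/d$.

Put $T_n=T(S_n)$ if $S_n$ is nonempty, and $T_n=X_1$ otherwise. This estimator is translation equivariant. It is Borel measurable, because each event $\{\max_{S_n}l_j\ge y\}$ is the projection of a closed subset of a Euclidean space, and hence is $\sigma$–compact. By (5.8) and $0\in\Omega$, we have $S_n\subset T_n-(\alpha/d)\Omega$. This proves (iii).

It remains to compute $d^d\operatorname{vol}(L)/\operatorname{vol}(\Omega)$. For a ball, $L=(\kappa_d/\kappa_{d-1})\Omega$, so the ratio is $\gamma_3$. For a simplex, (5.8) gives

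$$\operatorname{vol}(A_t)=(1-\sigma(\{0,t\}))_+^d\operatorname{vol}(\Omega).$$

Since $\sigma(\{0,t\})$ is positively homogeneous in $t$, (5.6) shows that it equals $b(t)/d$, the norm with unit ball $dL$. By (5.3),

$$\operatorname{vol}(\Omega)^2=\int\operatorname{vol}(A_t)\,dt=\gamma_2^{-1}d^d\operatorname{vol}(L)\operatorname{vol}(\Omega).$$

So the ratio is $\gamma_2$. □
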